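\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TD}{\mathcal{T}(D)}
\newcommand{\Lmax}{\widehat L_n}

\begin{document}

\title{Posterior Concentration for Bayesian Context Trees:\\ A Short Martingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papageorgiou and Kontoyiannis showed that the Bayesian Context Trees (BCT) posterior concentrates almost surely on the minimal model of a variable-memory chain: after $n$ observations from an alphabet of size $m$, all other models have total mass $O(n^{-(m-1)^2/2+\epsilon})$. A short proof of this theorem is given, based on one algebraic identity and one nonnegative martingale. It needs no law of the iterated logarithm, no Stirling approximation, no entropy calculation and no induction over the tree. The same argument shows that the exponent is sharp, and it does not require conjugate priors. Finally, with one additional lemma, it gives the corresponding result for data generated outside the model class.
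\end{abstract}

\section{Introduction}

In many discrete time series, the number of past symbols needed to predict the next one depends on what those symbols are. Context trees, which go back to \citet{rissanen}, describe this kind of dependence economically. They underlie both the context tree weighting algorithm \citep{ctw} and the statistical theory of variable-length Markov chains \citep{bw}. The Bayesian Context Trees (BCT) framework of \citet{bct} places a prior on the tree and its parameters, and bases inference on the resulting posterior.

The main theorem of \citet{pk}, a paper we refer to as PK, says that this posterior identifies the true tree almost surely (a.s.), at an explicit polynomial rate (PK, Theorems~4.1 and~4.2). Their proof represents the posterior as a branching process. It expands the branching probabilities using the bounds of \citet{kt}, conditional mutual information and the law of the iterated logarithm (LIL) for Markov chains, and it carries these estimates through the tree by three inductions. Consistency, without a rate, is also treated by \citet[Theorem~3.6]{k24}.

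The shortest earlier route to the theorem that we know of is the classical one from order estimation. Stirling's formula turns each marginal likelihood into a penalised maximum likelihood, an entropy inequality excludes the models that are too small, and the LIL excludes those that are too large. See \citet{finesso} for bounded orders, and \citet{cs}, \citet{ct} and \citet{vh} for harder problems in which the memory of the candidate models grows with $n$. The main work on this route lies in the LIL, or a substitute for it: to obtain the rate, one must know that the maximised likelihood ratio is a.s.\ $n^{o(1)}$.

The contribution of this note is a proof in which that estimate is not needed. We divide the prior by a power of the distance to the true parameter. The resulting mixture of likelihood ratios is a nonnegative martingale, and its boundedness gives the correct power of $n$ directly. After that, \emph{any} polynomial bound on the maximised likelihood ratio is enough, and such a bound follows by counting. Models that are too small and too large are covered by the same estimate, and a difference of two squares takes the place of Stirling's formula. Only two limit theorems are used: a nonnegative martingale is a.s.\ bounded, and an irreducible finite Markov chain a.s.\ visits each state with positive limiting frequency.

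Sections~\ref{s:bct} and~\ref{s:rep} set up the notation. Section~\ref{s:main} contains the proof, and shows that the exponent cannot be improved. Section~\ref{s:out} extends the argument to the out-of-class results of PK (their Theorems~4.3 and~4.4). The branching process representation is not used; for completeness, it is verified in Section~\ref{s:branch} of the supplementary material.

Several of the ingredients come from earlier work. Mixture martingales whose mixing density blows up at the true parameter are a classical tool for proving iterated logarithm bounds \citep{ville,robbins}, and power densities in particular are studied by \citet{smt}. Here the device is applied to the marginal likelihood itself. Comparing nested models through the prior masses of small balls is the approach of \citet{cr}, who bound error probabilities for independent data using tests and bracketing entropy. Passing to the midpoint between a parameter and the truth is standard in likelihood theory; see \citet[Section~4.1]{vh}. The counting step is the method of types, as used in universal coding \citep{shtarkov}. For Dirichlet priors, the conclusion of Lemma~\ref{l:lower} is the familiar bound of \citet{kt}.

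\section{Bayesian context trees}\label{s:bct}

Fix an alphabet $A$ with $m\geq2$ symbols and a maximal depth $D\geq0$. The data are $x=X_{-D+1}^n$, and $U_i=(X_{i-1},\ldots,X_{i-D})$ is the context of $X_i$. Strings of length at most $D$, read backwards in time, are the nodes of the complete $m$-ary tree of depth $D$: the root is the empty string $\lambda$, and the children of $s$ are the strings $sj$, $j\in A$. A \emph{model} is a subtree containing the root, in which every node has $m$ children or none. The finite set of all models is denoted by $\TD$. A model $T$ with $k$ internal nodes has $|T|=1+k(m-1)$ leaves.

\medskip\noindent
{\bf Parameters. } Let $\Theta$ be the set of arrays $\theta=(\theta_u;\,u\in A^D)$ of probability vectors on $A$, where $\theta_u$ is the law of $X_i$ given $U_i=u$. For each of the $K=m^{D+1}$ pairs $w=(u,j)\in A^D\times A$, write,
\[
\theta(w)=\theta_u(j),\qquad a(w)=\#\{1\leq i\leq n:(U_i,X_i)=w\},
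\]
and let $\|\theta-\theta'\|=\max_w|\theta(w)-\theta'(w)|$. The parameter set $\Theta_T\subset\Theta$ of a model $T$ consists of those $\theta$ for which $\theta_u$ depends only on the leaf of $T$ at or above $u$. It is a product of $|T|$ simplices, so it is compact and convex, of dimension,
\[
d_T=(m-1)|T|.
\]
A model $T^*$ is \emph{minimal} for $\theta^*$ if $\theta^*\in\Theta_{T^*}$ and no $m$ sibling leaves of $T^*$ all carry the same probability vector. As in PK, a chain is \emph{positive-ergodic} if its parameter has no zero entries.

\medskip\noindent
{\bf Priors. } Given $\beta\in(0,1)$, a model with $k$ internal nodes and $l$ leaves of depth less than $D$ has prior probability $\pi(T)=(1-\beta)^k\beta^l$. Under the prior $\mu_T$ on $\Theta_T$, the vectors at the leaves are independent and $\mathrm{Dir}(1/2,\ldots,1/2)$. We use only that $\pi(T)>0$, and that $\mu_T$ has a density, with respect to $d_T$-dimensional volume, which is continuous and positive wherever $\theta$ has no zero entries.

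\section{Likelihood ratio representation}\label{s:rep}

Fix $\theta^*\in\Theta$ with no zero entries and define, with the convention $0^0=1$,
\[
L_n(\theta)=\prod_w\Big(\frac{\theta(w)}{\theta^*(w)}\Big)^{a(w)},\qquad
\Lmax=\max_{\theta\in\Theta}L_n(\theta),\qquad
Z_n(T)=\int L_n\,d\mu_T.
\]
By Bayes' rule, the posterior $\pi(T|x)$ is proportional to $\pi(T)Z_n(T)$. Two properties of $L_n$ will be needed.

\medskip\noindent
{\bf Midpoint identity. } If $\psi=(\theta+\theta')/2$ has no zero entries then, applying the identity $yz=(\frac{y+z}{2})^2-(\frac{y-z}{2})^2$ to each factor,
\begin{equation}\label{e:mid}
L_n(\theta)L_n(\theta')=L_n(\psi)^2\prod_w\left[1-\Big(\frac{\theta(w)-\theta'(w)}{2\psi(w)}\Big)^2\right]^{a(w)}.
\end{equation}

\noindent
{\bf Martingale property. } Suppose $\{X_n\}$ is a chain with parameter $\theta^*$. At time $n$ the likelihood ratio is multiplied by $\theta_{U_n}(X_n)/\theta^*_{U_n}(X_n)$, whose conditional mean given the past is $\sum_j\theta_{U_n}(j)=1$. So, for each fixed $\theta$, $\{L_n(\theta)\}$ is a nonnegative martingale with mean~1.

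\section{Theoretical results}

Throughout, $\log$ is the natural logarithm, and the constants in almost sure $O(\cdot)$ bounds may depend on the sample path.

\subsection{Posterior consistency and concentration}\label{s:main}

The following statement combines Theorems~4.1 and~4.2 of PK.

\begin{thm}\label{t:main}
Suppose $\{X_n\}$ is a positive-ergodic chain with parameter $\theta^*$, minimal model $T^*\in\TD$ and an arbitrary initial context. Then, for all $\beta\in(0,1)$ and $\epsilon>0$,
\[
1-\pi(T^*|X_{-D+1}^n)=O\Big(n^{-\frac{(m-1)^2}{2}+\epsilon}\Big),\quad\text{a.s.}
\]
In particular, $\pi(T^*|X_{-D+1}^n)\to1$ a.s.
\end{thm}

\begin{proof}
We may assume $\epsilon<1$. Put $q=d_{T^*}+(m-1)^2-\epsilon$. By Lemma~\ref{l:dim} below, every $T\neq T^*$ satisfies the hypothesis of Lemma~\ref{l:upper} with this $q$. Applying that lemma to the numerators and Lemma~\ref{l:lower} to the denominator,
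\[
1-\pi(T^*|x)\leq\sum_{T\neq T^*}\frac{\pi(T)Z_n(T)}{\pi(T^*)Z_n(T^*)}
=O\big(n^{(d_{T^*}-q)/2}(\log n)^q\big),\quad\text{a.s.},
\]
and $(d_{T^*}-q)/2=-(m-1)^2/2+\epsilon/2$.
\end{proof}

\begin{lem}\label{l:dim}
If $T\neq T^*$ and $\theta^*\in\Theta_T$, then $d_T\geq d_{T^*}+(m-1)^2$.
\end{lem}

\begin{proof}
Below any internal node $s$ of $T^*$ there are $m$ sibling leaves of $T^*$. By minimality, $\theta^*_u$ is therefore not constant over the $u$ below $s$. Hence $s$ cannot lie at or below a leaf of $T$, that is, $s$ is internal in $T$. So $T$ has more internal nodes than $T^*$, and at least $m-1$ more leaves.
\end{proof}

\begin{lem}\label{l:lower}
If $\theta^*\in\Theta_T$, there is a constant $c>0$ such that $Z_n(T)\geq c\,n^{-d_T/2}$ for all $n\geq2$ and all data $x$.
\end{lem}

\begin{proof}
Let $\gamma=\min_w\theta^*(w)$ and $B=\{\theta\in\Theta_T:\|\theta-\theta^*\|\leq\gamma/\sqrt n\}$. This ball stays away from the relative boundary of $\Theta_T$, uniformly in $n\geq2$. So it is symmetric about $\theta^*$, its volume is a constant multiple of $n^{-d_T/2}$, and on it the density of $\mu_T$ exceeds a positive constant. For $\theta\in B$, apply~\eqref{e:mid} with $\psi=\theta^*$. Since $\sum_wa(w)=n$,
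\[
L_n(\theta)\,L_n(2\theta^*-\theta)\geq(1-1/n)^n\geq1/4.
\]
Thus $L_n\geq1/2$ at $\theta$ or at its mirror image, and hence on at least half of the volume of $B$.
\end{proof}

\begin{lem}\label{l:upper}
Under the assumptions of Theorem~\ref{t:main}, let $q>0$, and suppose that $\theta^*\notin\Theta_T$ or $q<d_T$. Then $Z_n(T)=O\big(n^{-q/2}(\log n)^q\big)$ a.s.
\end{lem}

\begin{proof}
Consider,
\[
V_n=\int\frac{L_n(\theta)}{\|\theta-\theta^*\|^q}\,d\mu_T(\theta).
\]
The initial value $V_0$ is finite. Indeed, if $\theta^*\notin\Theta_T$ its integrand is bounded. Otherwise, $\mu_T$ has a bounded density near $\theta^*$, and $\|h\|^{-q}$ is locally integrable in dimension $d_T>q$. By Tonelli's theorem $\{V_n\}$ is a nonnegative martingale, so $V_n=O(1)$ a.s.

Next, the finite chain $\{(U_i,X_i)\}$ is irreducible, so there is a $\kappa>0$ such that, a.s., $\min_wa(w)\geq4\kappa n$ for all large $n$. For such $n$, apply~\eqref{e:mid} with $\theta'=\theta^*$. Since $\psi(w)\leq1$ and $1-y\leq e^{-y}$,
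\begin{equation}\label{e:far}
L_n(\theta)\leq\Lmax^{\,2}\,e^{-\kappa n\|\theta-\theta^*\|^2},\qquad\text{for all }\theta\in\Theta.
\end{equation}
Splitting the integral $Z_n(T)$ according to whether or not $\|\theta-\theta^*\|\leq(\log n)/\sqrt n$ gives,
\begin{equation}\label{e:split}
Z_n(T)\leq\Big(\frac{\log n}{\sqrt n}\Big)^qV_n+\Lmax^{\,2}\,e^{-\kappa(\log n)^2}.
\end{equation}

Finally, there are at most $(n+1)^K$ possible arrays of counts. Fix a maximiser of $L_n$ for each of them. Then $\Lmax$ is at most the sum of $L_n(\theta)$ over these nonrandom points, so $\E\Lmax\leq(n+1)^K$. The series $\sum_nn^{-K-2}\Lmax$ therefore has finite mean, and $\Lmax=O(n^{K+2})$ a.s. So the last term in~\eqref{e:split} decays faster than every power of $n$.
\end{proof}

This completes the proof of Theorem~\ref{t:main}. The same estimates give Corollary~4.1 of PK, and show that the exponent is exact in all remaining cases.

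\begin{cor}
In the setting of Theorem~\ref{t:main}, if $T^*$ is the complete tree of depth $D$, then $1-\pi(T^*|x)$ a.s.\ decays exponentially. Otherwise, $1-\pi(T^*|x)=n^{-(m-1)^2/2+o(1)}$ a.s.
\end{cor}

\begin{proof}
If $T^*$ is complete, Lemma~\ref{l:dim} shows that $\theta^*$ is at positive distance from $\Theta_T$ for every $T\neq T^*$. Then $Z_n(T)$ is exponentially small by~\eqref{e:far} and the polynomial bound on $\Lmax$, while Lemma~\ref{l:lower} bounds $Z_n(T^*)$ from below.

Otherwise, form $T$ by adding $m$ children to a leaf of $T^*$ of depth less than $D$. Then $\theta^*\in\Theta_T$ and $d_T=d_{T^*}+(m-1)^2$. For $0<\epsilon<1$, apply Lemma~\ref{l:lower} to $T$, and Lemma~\ref{l:upper} to $T^*$ with $q=d_{T^*}-\epsilon$. This gives $\pi(T|x)/\pi(T^*|x)\geq n^{-(m-1)^2/2-\epsilon}$ eventually a.s., and the claim follows from Theorem~\ref{t:main}.
\end{proof}

\subsection{Out-of-class modelling}\label{s:out}

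Now let $\{X_n;\,n\in\mathbb Z\}$ be stationary and ergodic, but not necessarily Markov. Let $\alpha_n$ be the supremum of $|\Prob(E\cap E')-\Prob(E)\Prob(E')|$ over $E\in\sigma(X_i;\,i\leq0)$ and $E'\in\sigma(X_i;\,i\geq n)$. Assume that,
\begin{equation}\label{e:assume}
\sum_{n\geq1}\alpha_n<\infty,\qquad\text{and every string in $A^{D+1}$ has positive probability.}
\end{equation}
PK assume the same positivity, together with the stronger condition $\sum_n\alpha_n^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.

\medskip\noindent
{\bf The limiting model. } For each context $s$ of length at most $D$, let $\theta^*_s$ be the conditional law of the symbol that follows $s$, and put $\theta^*=(\theta^*_u;\,u\in A^D)$. Call a context $s$ of length less than $D$ \emph{informative} if the vectors $\theta^*_{sj}$, $j\in A$, are not all equal; this is the condition $I(X;J|s)>0$ of PK. Their limiting model $T_\infty$ is the tree whose internal nodes are the informative contexts and their ancestors.

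This tree is minimal for $\theta^*$. Indeed, $\theta^*_s$ is an average of the $\theta^*_{sj}$, so a context that is not informative passes its vector on to all its children. No context at or below a leaf of $T_\infty$ is informative, so $\theta^*\in\Theta_{T_\infty}$, with vector $\theta^*_s$ at each leaf $s$. And a parent of $m$ leaves must itself be informative.

\begin{thm}\label{t:out}
If $\{X_n\}$ is stationary, ergodic and satisfies~\eqref{e:assume}, then the conclusions of Theorem~\ref{t:main} hold with $T_\infty$ in place of $T^*$.
\end{thm}

Here $L_n(\theta)$ need not be a martingale, and a fluctuation bound is used instead. The one below is weaker than the LIL of \citet{rio}, and it is proved directly in Section~\ref{s:mix} of the supplementary material.

\begin{lem}\label{l:mix}
Let $\xi_i=f(U_i,X_i)$, where $|f|\leq1$ and $\E\xi_i=0$. Under the assumptions of Theorem~\ref{t:out}, $S_n=\xi_1+\cdots+\xi_n=O(\sqrt n\,\log\log n)$ a.s.
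\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:out}]
Lemmas~\ref{l:dim} and~\ref{l:lower} are deterministic. By Birkhoff's ergodic theorem each $a(w)/n$ has a positive limit a.s., so~\eqref{e:split} still holds. Let $M_u=\sum_ja(u,j)$. The maximum of $L_n$ is attained at $\theta_u(j)=a(u,j)/M_u$, so the inequality $\log y\leq y-1$ gives,
\[
\log\Lmax\leq\sum_{u,j}a(u,j)\Big(\frac{a(u,j)}{M_u\theta^*_u(j)}-1\Big)
=\sum_{u,j}\frac{\big(a(u,j)-M_u\theta^*_u(j)\big)^2}{M_u\theta^*_u(j)}.
\]
By Lemma~\ref{l:mix} with $\xi_i=\mathbf 1\{U_i=u\}\big(\mathbf 1\{X_i=j\}-\theta^*_u(j)\big)$, this is a.s.\ $O((\log\log n)^2)$. Hence $\Lmax=n^{o(1)}$ and $V_n\leq V_0\Lmax=n^{o(1)}$. By~\eqref{e:split}, the bound of Lemma~\ref{l:upper} holds up to a factor $n^{o(1)}$, which is all that the proof of Theorem~\ref{t:main} requires.
\end{proof}

\section{Concluding remarks}

The rate of concentration of the BCT posterior comes from a dimension count. Every wrong model that contains the true parameter has at least $(m-1)^2$ extra dimensions. Its prior can therefore absorb a stronger singularity at $\theta^*$, and the martingale $V_n$ converts each extra dimension into a factor of nearly $n^{-1/2}$.

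Since no marginal likelihood is ever evaluated, the results of Section~4 hold for any prior that gives positive mass to every model, and for any parameter priors with continuous positive densities in the interior of $\Theta_T$. As in PK, the depth $D$ is fixed. We make no claim about depths that grow with $n$.

\newpage
\appendix
\begin{center}
{\bf\huge Supplementary material}
\end{center}

\noindent
Neither section below is needed for Theorem~\ref{t:main}.

\section{Proof of Lemma~\ref{l:mix}}\label{s:mix}

The proof uses Bernstein's classical device of alternating blocks, and two standard inequalities. First, if $F$ and $G$ are bounded by 1 in absolute value, and are measurable with respect to $\sigma(X_i;\,i\leq t)$ and $\sigma(X_i;\,i\geq t+n)$, respectively, then $|\mathrm{Cov}(F,G)|\leq4\alpha_n$ \citep{ibragimov}. Second, the probability that a nonnegative martingale with mean~1 ever exceeds $y$ is at most $1/y$ \citep{ville}.

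The first inequality gives $|\E\xi_0\xi_i|\leq4\alpha_{i-D}$ for $i>D$. So there is a constant $C$ such that $\E S_\ell^2\leq C\ell$ for all $\ell$. Take $k\geq1$ with $\ell=2^k\geq2D$, and for $1\leq j\leq\ell$ define,
\[
Y_j=\frac{S_{j\ell}-S_{(j-1)\ell}}{\ell},\qquad
c_j=\E\big[e^{Y_j}\,\big|\,X_i;\ i\leq(j-2)\ell\big],\qquad
R_k=\sum_{j=1}^\ell|c_j-\E c_j|.
\]
The block $Y_j$ depends only on the $X_i$ with $(j-1)\ell-D<i\leq j\ell$. Taking $F=\mathrm{sign}(c_j-\E c_j)$ and $G=e^{Y_j-1}$ gives $\E|c_j-\E c_j|\leq4e\,\alpha_{\ell/2}$. Since the $\alpha_n$ are nonincreasing and summable,
\[
\sum_k\E R_k\leq4e\sum_k2^k\alpha_{2^{k-1}}<\infty,
\]
so $R_k\to0$ a.s. Also, $e^y\leq1+y+y^2$ for $|y|\leq1$, so $\E c_j\leq1+C/\ell$. Using $\log c_j\leq c_j-1$, we get $\sum_{j\leq t}\log c_j\leq C+R_k$ for all $t\leq\ell$.

The partial products of $e^{Y_j}/c_j$ over odd $j$ form a nonnegative martingale with mean~1, and so do those over even $j$. By the second inequality and the Borel--Cantelli lemma, a.s.\ for all large $k$, neither exceeds $k^2$. Multiplying the two and taking logarithms,
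\[
S_{t\ell}/\ell=\sum_{j\leq t}Y_j\leq4\log k+C+R_k,\qquad0\leq t\leq\ell.
\]
For $4^{k-1}<n\leq4^k$, take $t=\lfloor n/\ell\rfloor$. Since $\ell<2\sqrt n$, we obtain $S_n\leq S_{t\ell}+\ell\leq O(\sqrt n\,\log\log n)$. The same argument applied to $-f$ completes the proof.\qed

\section{The branching process representation}\label{s:branch}

Proposition~3.2 of PK follows from a telescoping product. See \citet{nakahara} for a general treatment of tree distributions of this form, and for their earlier history.

For a node $s$, let $a_s(j)$ be the sum of $a(u,j)$ over the $u\in A^D$ at or below $s$. Let $P_{e,s}$ be the mean of $\prod_jp(j)^{a_s(j)}$ when $p\sim\mathrm{Dir}(1/2,\ldots,1/2)$. Since the leaves are independent under $\mu_T$, the marginal likelihood $P(x|T)$ is the product of the $P_{e,s}$ over the leaves of $T$. At depth $D$ put $P_{w,s}=P_{e,s}$ and $P_{b,s}=1$, and at smaller depths put,
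\[
P_{w,s}=\beta P_{e,s}+(1-\beta)\prod_jP_{w,sj},\qquad P_{b,s}=\beta P_{e,s}/P_{w,s}.
\]

\begin{prop}
Grow a tree from the root, independently making each node $s$ a leaf with probability $P_{b,s}$ and giving it $m$ children otherwise. The resulting tree has law $\pi(\cdot|x)$.
\end{prop}

\begin{proof}
The probability of obtaining $T$ has one factor for each node $s$ of $T$. This factor is $(1-\beta)(\prod_jP_{w,sj})/P_{w,s}$ at an internal node, $\beta P_{e,s}/P_{w,s}$ at a leaf of depth less than $D$, and $P_{e,s}/P_{w,s}$ at a leaf of depth $D$. Each $P_{w,s}$ with $s\neq\lambda$ appears once in a numerator and once in a denominator. So the product is $\pi(T)P(x|T)/P_{w,\lambda}$. These probabilities sum to~1 and are proportional to $\pi(T|x)$, hence equal to it.
\end{proof}

\end{document}
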